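\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\f}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\renewcommand{\theta}{\vartheta}

\begin{document}
\title{An elementary proof of nonparametric identification\\ in the dynamic stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the identification theorems of \citet{BH} for the dynamic stochastic block model. A vanishing sum of squares and the pigeonhole principle take the place of Kruskal's theorem, and no simultaneous diagonalization is required. The same argument handles general, finitely weighted and binary edges, and it yields the transition matrix along with the edge distributions. It needs fewer nodes, only two time points and no rank condition on the transition matrix. We also make explicit two conditions which are tacitly used when labels are aligned by stability over time, and show by example that the theorems fail without them.
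\end{abstract}

{\sl Key words: dynamic network, identifiability, label swapping, stochastic block model}

\section{Introduction}

Stochastic block models (SBMs) explain the edges of a network by latent states of its nodes. In the dynamic SBM of \citet{MM}, the state of each node follows a Markov chain. \citet{BH} showed that this model is nonparametrically identified from nine nodes and two time points if the edge distributions are linearly independent and the labels can be aligned over time. They obtained companion results for edges with few states.

Their proof starts from the static result of \citet[theorem 15]{AMR}. That result is obtained by discretizing the edge weights, finding three edge-disjoint subgraphs with conditional distributions of full rank, applying the uniqueness theorem of \citet{Kruskal} to the joint state of nine nodes, and sorting out the permuted rows. The transition matrix requires a further argument, which for few edge states uses Kruskal's theorem again. The most direct treatment of the static nonparametric model that we know of is by \citet{Jochmans}. Under a rank condition on the law of an edge given the state of one endpoint, he recovers the parameters from stars and paths on four nodes, by whitening and jointly diagonalizing moment matrices. For binary edges and distinct expected degrees, \citet{Celisse} and \citet{Pencil} use Hankel matrices of such moments.

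In this note we avoid decomposing any moment array. To prove uniqueness we may tailor test functions to the true parameter, and we take unbiased estimators of the indicators of a node's state. Under any other parameter with the same observable distribution, their conditional means must have disjoint supports, because a sum of squares vanishes. By counting, these means are again indicators of single states, and all parameters can be read off. The only linear algebra in this argument is the existence of a dual basis.

The ingredients have precedents. For single edges, our rank condition and the use of stars and paths are those of \citet{Jochmans}. Gluing rooted graphs, representing the indicator of a block by a combination of them, and forcing structure by vanishing squares are standard in the theory of graph limits, see \citet{LS}, \citet{Lovasz} and \citet{GKP}. The second step of our proof is a uniqueness statement for mixtures with linearly independent components, observed in groups of three or four, of the kind proved by \citet{VS}. Our contribution is to reduce the dynamic identification theorems to this one step and to carry it out in a few lines.

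Section \ref{sec:model} fixes the model. Section \ref{sec:ident} states the basic Proposition \ref{prop} and its consequences, Theorems \ref{th1}--\ref{th3} and Corollary \ref{cor}, which are numbered like their counterparts in \citet{BH}. Section \ref{sec:ex} contains examples which delimit the assumptions, and Section \ref{sec:concl} concludes. The proofs are in Section \ref{sec:proofs}. The complete proof of the main result, Theorem \ref{th1}, consists of Sections \ref{sec:pprop} and \ref{sec:pth1}.

We write $\ind\{\cdot\}$ for an indicator, $\delta_x$ for the point mass at $x$ and $M'$ for the transpose of $M$.

\section{The dynamic stochastic block model}\label{sec:model}

Each node $i=1,\ldots,n$ carries a latent path $Z_i=(Z_i^1,\ldots,Z_i^T)$ with values in $\{1,\ldots,Q\}$. The paths are independent copies of a Markov chain. We denote by $\f{\pi}^t$ the law of $Z_i^t$, and by $\f{\rho}^t$ the transition matrix from time $t-1$ to time $t$. Given all paths, the observed edge variables $X_{ij}^t=X_{ji}^t$, $i<j$, $1\le t\le T$, are independent. They take values in a measurable set $\cX\subseteq\mathbb{R}^s$ containing $0$, and if $Z_i^t=q$ and $Z_j^t=l$, then $X_{ij}^t$ has law
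\begin{equation}\label{eq:mu}
\mu_{ql}^t=\mu_{lq}^t=(1-p_{ql}^t)\,\delta_0+p_{ql}^t\,P_{ql}^t,\qquad P_{ql}^t(\{0\})=0 .
\end{equation}
We collect the parameters in $\theta$. Quantities belonging to a second parameter $\tilde\theta$ carry a tilde. We call $\theta$ and $\tilde\theta$ {\sl equivalent} if they give the same joint distribution of all edge variables.

In the {\sl homogeneous model}, $\f{\rho}^t=\f{\rho}$ is ergodic and $\f{\pi}^t=\f{\pi}$ is its stationary distribution, so that all $\pi_q>0$. The {\sl static model} is the case $T=1$, with an arbitrary probability vector $\f{\pi}$.

Fix $m\ge2$. For a node $i$ and a list $S$ of $m-1$ other nodes, let $X^t[i,S]$ be the array of edge variables at time $t$ among these $m$ nodes, with $i$ listed first. Set
\[
\nu_q^t=\text{law of } X^t[i,S] \text{ given } Z_i^t=q ,
\]
which does not depend on $i$ or $S$. We shall condition on the paths of one or two nodes, called {\sl roots}. Subnetworks which share no edge, and no node other than roots, are then independent, since they involve disjoint sets of the remaining paths and of the edge variables. Moreover, if $i$ is a root and $S$ contains no root, the conditional law of $X^t[i,S]$ is $\nu^t_{Z_i^t}$.

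\section{Identification}\label{sec:ident}

Renaming the states at each time $t$ by a permutation $\sigma_t$ leaves the observations unchanged. Hence $\theta$ and $\tilde\theta$ are equivalent whenever, for all $q$, $l$ and $t$,
\begin{equation}\label{eq:local}
\tilde\pi^t_{\sigma_t(q)}=\pi^t_q,\qquad
\tilde\mu^t_{\sigma_t(q)\sigma_t(l)}=\mu^t_{ql},\qquad
\tilde\rho^{\,t}_{\sigma_{t-1}(q)\sigma_t(l)}=\rho^t_{ql}\quad(t\ge2).
\end{equation}
If this holds with $\sigma_1=\cdots=\sigma_T$, the parameters agree up to {\sl global label swapping}. All our results follow from the converse below, in which the chains need not be homogeneous and nothing is assumed about $\tilde\theta$.

\begin{prop}\label{prop}
Let $m\ge2$ and $n\ge4m-3$. Suppose that for each $t$ the entries of $\f{\pi}^t$ are positive and $\nu_1^t,\ldots,\nu_Q^t$ are linearly independent. Then every $\tilde\theta$ equivalent to $\theta$ satisfies \eqref{eq:local} for some permutations $\sigma_1,\ldots,\sigma_T$.
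\end{prop}

\subsection{Nonparametric models}

\begin{theorem}\label{th1}
Let $\theta$ and $\tilde\theta$ be equivalent parameters of the homogeneous model with $n\ge5$ and $T\ge2$. Assume that
\begin{itemize}
\item[a.] for each $t$, the measures $\mu_{ql}^t$, $q\le l$, are linearly independent and all $p_{ql}^t>0$,
\end{itemize}
and that one of the following holds:
\begin{itemize}
\item[b1.] $\pi_1,\ldots,\pi_Q$ are distinct;
\item[b2.] $P_{qq}^t$ and $\tilde P_{qq}^t$ do not depend on $t$ for $q\le Q-1$, and for each $t$ the pairs $(\pi_q,P_{qq}^t)$, $q=1,\ldots,Q$, are distinct.
\end{itemize}
Then $\theta$ and $\tilde\theta$ agree up to global label swapping.
\end{theorem}

Assumption a.\ gives the hypothesis of Proposition \ref{prop} with $m=2$. Each of b1.\ and b2.\ then forces the permutations $\sigma_t$ to coincide.

\begin{remark}[{\sl Comparison with the original statement}]\label{rem:compare}
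\citet[theorem 1]{BH} assume $n\ge9$, condition a., and either b1.\ or stability of $P_{qq}^t$ over time for $q\le Q-1$. Condition b2.\ spells out two things which their alignment of labels requires.

First, stability has to be a constraint on the model, as it is in \citet{MM}, and so applies to $\tilde\theta$ as well. Second, they use that the $P_{qq}^t$ are distinct, and regard this as a consequence of a. It is one if $\delta_0$ is not in the span of the $\mu_{ql}^t$, since $P^t_{qq}=P^t_{ll}$ gives $p^t_{ll}\mu^t_{qq}-p^t_{qq}\mu^t_{ll}=(p^t_{ll}-p^t_{qq})\delta_0$. In general it is not, and we assume the weaker property that the pairs $(\pi_q,P_{qq}^t)$ are distinct.

Section \ref{sec:exalign} shows that the assertion is false if either point is omitted. No valid case is lost: under a.\ alone, the proof shows that the parameters equivalent to $\theta$ are exactly those in \eqref{eq:local}. \hfill$\diamond$
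\end{remark}

\begin{remark}[{\sl The minimal number of nodes}]\label{rem:nodes}
With a dimension count in place of the sum of squares, Proposition \ref{prop} holds for $n\ge3m-2$, see Section \ref{sec:pextra}. Thus Theorem \ref{th1} holds for $n\ge4$. It fails for $n=3$, see Section \ref{sec:exthree}. \hfill$\diamond$
\end{remark}

\subsection{Binary and finitely weighted models}

Let $\cX=\{0,\ldots,\kappa-1\}$. If $\kappa<\binom{Q+1}{2}$, condition a.\ is impossible. One considers instead the $Q^m\times\kappa^{\binom m2}$ matrix
\[
\cC_m^t(\f z,\f x)=\prod_{1\le i<j\le m}\mu^t_{z_iz_j}(\{x_{ij}\}),
\]
whose rows are the laws of a network on $m$ nodes given all its node states.

\begin{theorem}\label{th2}
In the static model, let $m\ge3$ and $n\ge4m-3$. If all $\pi_q>0$ and $\cC_m^1$ has full row rank, then every parameter equivalent to $\theta$ agrees with it up to label swapping.
\end{theorem}

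\begin{theorem}\label{th3}
Let $\theta$ and $\tilde\theta$ be equivalent parameters of the homogeneous model with $T\ge2$. Let $m\ge3$ and $n\ge4m-3$, and let $\cC_m^t$ have full row rank for each $t$. Assume b1.\ or
\begin{itemize}
\item[b3.] $\mu_{qq}^t$ and $\tilde\mu_{qq}^t$ do not depend on $t$ for $q\le Q-1$, and for each $t$ the measures $\mu_{11}^t,\ldots,\mu_{QQ}^t$ are distinct.
\end{itemize}
Then $\theta$ and $\tilde\theta$ agree up to global label swapping.
\end{theorem}

\citet{BH} require $n\ge m^2$ in both theorems, which is covered since $m^2-(4m-3)=(m-1)(m-3)\ge0$. In Theorem \ref{th3} they also require $T\ge3$ and that $\f{\rho}$ has full rank. They impose stability only on the true parameter, which by Section \ref{sec:exalign} is not enough.

\begin{remark}[{\sl Inhomogeneous chains and the order $Q$}]
Suppose that the chains are inhomogeneous and all $\pi_q^t>0$, as is the case if $\f{\pi}^1$ is positive and the $\f{\rho}^t$ are irreducible. The same proofs give Theorem \ref{th3} under b3., and Theorem \ref{th1} under b2.\ with $P_{qq}^t$ in place of the pair $(\pi_q,P_{qq}^t)$. Further, a parameter as in Proposition \ref{prop} is not equivalent to one with fewer states, since padding the latter with states of probability zero would contradict \eqref{eq:local}. So $Q$ is identified among such parameters. \hfill$\diamond$
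\end{remark}

For binary edges, the hypothesis of Proposition \ref{prop} can be checked by hand.

\begin{cor}\label{cor}
Let $\theta$ and $\tilde\theta$ be equivalent parameters of the homogeneous model with $\cX=\{0,1\}$, $Q\ge2$, $T\ge2$ and $n\ge3Q^2-2$. Suppose that $p_{11}^t,\ldots,p_{QQ}^t$ are distinct for each $t$, and that b1.\ or b3.\ holds. Then $\theta$ and $\tilde\theta$ agree up to global label swapping.
\end{cor}

For $Q=2$ and $Q=3$ this requires $10$ and $25$ nodes. \citet{BH} treat these two cases with $16$ and $25$ nodes by a symbolic rank computation, assuming that all $p_{ql}^t$, $q\le l$, are distinct. In the static binary model, \citet{GKP} show that $4Q^2-Q$ nodes suffice as soon as $\f{\pi}$ is positive and the rows of $(p_{ql})$ are distinct.

\section{Illustrations}\label{sec:ex}

In the examples, $Q=2$, $\cX=\{0,1,2\}$, and the true edge distributions are constant in time.

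\subsection{Scenario 1: Labels which cannot be aligned}\label{sec:exalign}

We use the device of alternating labels from the supplement of \citet{MM}, here with ergodic chains. Let $\tilde\theta$ arise from $\theta$ by exchanging the two labels at even times, where
\[
\f{\rho}=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad\text{so that}\qquad
\tilde{\f{\rho}}=\frac14\begin{pmatrix}1&3\\3&1\end{pmatrix}.
\]
Both parameters belong to the homogeneous model, and they are equivalent for all $n$ and $T$. No global swap turns $\f{\rho}$ into $\tilde{\f{\rho}}$.

(i) Take $\mu_{11}=\delta_1$, $\mu_{22}=\delta_2$ and $\mu_{12}=(\delta_0+\delta_1)/2$. Then a.\ holds, the $P_{qq}=\mu_{qq}$ are stable and distinct, and $\f{\rho}$ has full rank. The matrix $\cC_3^t$ has full row rank, since its rows are distinct threefold products of these linearly independent measures. So stability of the true parameter alone does not suffice in Theorem \ref{th1} or Theorem \ref{th3}.

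(ii) Take $\mu_{11}=\delta_1$, $\mu_{22}=(\delta_0+\delta_1)/2$ and $\mu_{12}=\delta_2$. Both parameters satisfy a., and $P_{qq}^t=\tilde P_{qq}^t=\delta_1$ for all $q$ and $t$. So distinctness cannot be dropped from b2.

\subsection{Scenario 2: Three nodes}\label{sec:exthree}

Let both rows of $\f{\rho}$ equal $\f{\pi}=(1/3,2/3)$, and let $\mu_{11},\mu_{12},\mu_{22}$ be the three cyclic shifts of $(1/2,1/4,1/4)$. Then a.\ and b1.\ hold. Put $v_q=\sqrt{\pi_q}$ and $A(x)_{ql}=v_qv_l\,\mu_{ql}(\{x\})$, so that $\sum_xA(x)=vv'$ and
\[
\PP(X^t_{12}=x,\,X^t_{23}=y,\,X^t_{31}=z)=\operatorname{tr}\big(A(x)A(y)A(z)\big).
\]
For a rotation $O$ by a small nonzero angle, set $\tilde v=Ov$, $\tilde\pi_q=\tilde v_q^2$ and $\tilde\mu_{ql}(\{x\})=(OA(x)O')_{ql}/(\tilde v_q\tilde v_l)$. These are positive probability vectors, and the trace is unchanged. Let both rows of $\tilde{\f{\rho}}$ equal $\tilde{\f{\pi}}$. The networks are then independent over time under both parameters, which are therefore equivalent for $n=3$. But $\tilde{\f{\pi}}$ is not a permutation of $\f{\pi}$.

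\section{Concluding remarks}\label{sec:concl}

The transition matrix costs no extra work in our proof because the statistics at two time points can be made to share a single node. The argument of \citet{BH} follows an edge or a whole subgraph through time, and therefore meets Kronecker powers of $\f{\rho}$. On the other hand, our test functions depend on the unknown parameter. Unlike the construction of \citet{Jochmans}, the proof does not by itself provide an estimator. The affiliation model with equal group proportions is not covered, since there all $\nu_q^t$ coincide.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop}}\label{sec:pprop}

{\sl Step 1: A moment identity.} The linear map $g\mapsto(\int g\,d\nu_a^t)_{a=1,\ldots,Q}$ from bounded measurable functions to $\mathbb{R}^Q$ is onto, since a vector $c$ orthogonal to its range satisfies $\sum_ac_a\nu_a^t=0$. So there are bounded functions $g_q^t$ with
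\[
\int g_q^t\,d\nu_a^t=\ind\{a=q\},\qquad\text{and we set}\qquad h_q^t(a)=\int g_q^t\,d\tilde\nu_a^t ,
\]
with $h_q^t(a)=0$ if $\tilde\pi_a^t=0$. For $k\le4$, choose disjoint lists $S_1,\ldots,S_k$ of $m-1$ nodes from $\{2,\ldots,n\}$, which is possible as $n\ge4m-3$. For any times $t_r$ and states $q_r$, the statistic $\prod_{r=1}^kg_{q_r}^{t_r}(X^{t_r}[1,S_r])$ has the same mean under $\tilde\theta$ and $\theta$. Under both parameters its factors are independent given the path $Z_1$. Hence
\begin{equation}\label{eq:key}
\tilde\E\prod_{r=1}^kh_{q_r}^{t_r}(Z_1^{t_r})=\PP\big(Z_1^{t_1}=q_1,\ldots,Z_1^{t_k}=q_k\big).
\end{equation}

{\sl Step 2: The $h_q^t$ are indicators.} Take all times equal to $t$, and drop $t$ from the notation. With $k=1,2,4$, identity \eqref{eq:key} gives
\begin{equation}\label{eq:mom}
\sum_a\tilde\pi_ah_q(a)=\sum_a\tilde\pi_ah_q(a)^2=\pi_q>0,\qquad
\sum_a\tilde\pi_a\,h_q(a)^2h_l(a)^2=0\quad(q\ne l).
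\end{equation}
So the supports of $h_1,\ldots,h_Q$ are $Q$ nonempty, pairwise disjoint subsets of $\{1,\ldots,Q\}$. They are therefore singletons $\{\sigma_t(q)\}$, and $\sigma_t$ is a permutation. The value $c=h_q(\sigma_t(q))$ satisfies $c\,\tilde\pi_{\sigma_t(q)}=c^2\,\tilde\pi_{\sigma_t(q)}=\pi_q>0$, so $c=1$. Thus
\[
h_q^t(a)=\ind\{a=\sigma_t(q)\},\qquad\tilde\pi^t_{\sigma_t(q)}=\pi_q^t .
\]

{\sl Step 3: Reading off the parameters.} With $k=2$ and the times $t-1$ and $t$, identity \eqref{eq:key} now reads
\[
\pi_q^{t-1}\,\tilde\rho^{\,t}_{\sigma_{t-1}(q)\sigma_t(l)}=\pi_q^{t-1}\,\rho^t_{ql}.
\]
Finally, since $n\ge2m$, we can choose disjoint lists $S_1,S_2$ of $m-1$ nodes from $\{3,\ldots,n\}$. For measurable $B\subseteq\cX$, the three factors of
$g_q^t(X^t[1,S_1])\;g_l^t(X^t[2,S_2])\;\ind\{X_{12}^t\in B\}$
are independent given $Z_1$ and $Z_2$. Equating the means of this product under $\tilde\theta$ and $\theta$ gives
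\[
\pi_q^t\pi_l^t\,\tilde\mu^t_{\sigma_t(q)\sigma_t(l)}(B)=\pi_q^t\pi_l^t\,\mu_{ql}^t(B).
\]
Dividing by the positive weights proves \eqref{eq:local}. \qed

\subsection{Proof of Theorem \ref{th1}}\label{sec:pth1}

For $m=2$ we have $\nu_q^t=\sum_l\pi_l\,\mu_{ql}^t$. These measures are linearly independent by a., because $\mu_{qq}^t$ occurs only in $\nu_q^t$, and there with coefficient $\pi_q>0$. Proposition \ref{prop} gives \eqref{eq:local}. Since $p_{ql}^t>0$, the measure $\mu_{ql}^t$ determines $p_{ql}^t$ and $P_{ql}^t$ through \eqref{eq:mu}, so these are matched by $\sigma_t$ as well. It remains to see that $\sigma_t$ does not depend on $t$.

Under b1., $\sigma_t(q)$ is the unique $r$ with $\tilde\pi_r=\pi_q$. Under b2., $\sigma_t(q)=r$ holds if and only if $(\tilde\pi_r,\tilde P_{rr}^t)=(\pi_q,P_{qq}^t)$, and for $q,r\le Q-1$ this condition does not depend on $t$. So the permutation matrices of the $\sigma_t$ agree outside their last row and column. Since all row and column sums are one, they agree everywhere. \qed

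\subsection{Proofs of Theorems \ref{th2} and \ref{th3}}\label{sec:pth3}

We have
\[
\nu_q^t=\sum_{\f z:\,z_1=q}\pi_{z_2}\cdots\pi_{z_m}\;\cC_m^t(\f z,\cdot).
\]
These are positive combinations of disjoint sets of linearly independent rows, and hence linearly independent. Proposition \ref{prop} gives \eqref{eq:local}, which for $T=1$ is Theorem \ref{th2}. For Theorem \ref{th3}, repeat the last paragraph of Section \ref{sec:pth1} with $\mu_{qq}^t$ in place of $(\pi_q,P_{qq}^t)$. \qed

\subsection{Proofs of Remark \ref{rem:nodes} and of Corollary \ref{cor}}\label{sec:pextra}

These refinements are not used in the proofs above.

\begin{proof}[{\sl Proof of the statement in Remark \ref{rem:nodes}}]
If $n\ge3m-2$, then $n\ge2m$ and \eqref{eq:key} holds for $k\le3$. So only the last equation in \eqref{eq:mom} needs a new argument. By \eqref{eq:key} with $k=2$, the functions $h_1,\ldots,h_Q$ are nonzero and orthogonal in $L^2(\tilde{\f{\pi}})$. This space has dimension at most $Q$, so they form a basis. By \eqref{eq:key} with $k=3$, for $q\ne l$ the product $h_qh_l$ is orthogonal to every $h_r$. Hence its norm is zero.
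\end{proof}

\begin{proof}[{\sl Proof of Corollary \ref{cor}}]
We separate the states by cycles through a root; see \citet{SR} for related uses of rooted motifs. Fix $t$, drop it from the notation, and let $A_{ql}=\sqrt{\pi_q\pi_l}\,p_{ql}$. For $k\ge3$,
\[
\E\big[X_{12}X_{23}\cdots X_{k1}\,\big|\,Z_1=q\big]=(A^k)_{qq}/\pi_q .
\]
Choose a polynomial $f$ of degree at most $Q-1$ with $f(\lambda)=\lambda^{-2}$ at the nonzero eigenvalues of the symmetric matrix $A$. Then $A=A^3f(A)$. So a linear combination of the cycle statistics with $3\le k\le Q+2$ has conditional mean $A_{qq}/\pi_q=p_{qq}$ given $Z_1=q$, for every $q$. It involves the root and $Q+1$ further nodes.

A product of $j\le Q-1$ copies of this statistic which share only the root has conditional mean $(p_{qq})^j$, and involves at most $m=1+(Q-1)(Q+1)=Q^2$ nodes. For this $m$, a relation $\sum_qc_q\nu_q=0$ therefore implies $\sum_qc_q(p_{qq})^j=0$ for $j=0,\ldots,Q-1$. Since the $p_{qq}$ are distinct, this Vandermonde system gives $c=0$. Remark \ref{rem:nodes} now yields \eqref{eq:local} for $n\ge3Q^2-2$, and the labels are aligned as in Section \ref{sec:pth3}.
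\end{proof}

\end{document}
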